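# STRONGLY MONOTONE BOX CONSTRAINED VARIATIONAL INEQUALITIES AS PARALLEL COMPUTERS AND A CONDITIONAL LOWER BOUND FOR NEWTON-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sequential steps an affine, strongly monotone, box constrained variational inequality requires when the matrix is fully known and each step may solve linear systems. We prove that every Boolean circuit of size $S$ and depth $d$ can be evaluated by solving one such problem to relative accuracy $1/10$. The problem has condition number $\kappa=O(d\log^5S)$ and dimension $2^{O(\log^3S)}$. Its matrix can be made symmetric, with $\kappa=O(d^2\log^{10}S)$. Consequently, the exponent in the $\kappa$ steps of the extragradient method, or in the $\sqrt\kappa$ steps of the accelerated gradient method, can be lowered by a parallel algorithm of quasi-polynomial size if and only if the depth of every circuit can be reduced to $d^\varepsilon\operatorname{polylog}S$, at quasi-polynomial size, for every $\varepsilon>0$. Unless this collapse occurs, no finite precision Newton-type method whose iterations have polylogarithmic depth and quasi-polynomial size improves either exponent. The reduction and the equivalence are unconditional.

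**Key words.** variational inequality problems, box constraints, Newton-type methods, condition number, parallel complexity

**AMS subject classifications.** 90C33, 90C60, 68Q17

## 1. Introduction.

Let $F(x)=Mx+q$ with $M\in\mathbb R^{n\times n}$, and let $l_i\in\mathbb R\cup\{-\infty\}$, $u_i\in\mathbb R\cup\{+\infty\}$, $l_i<u_i$. The box constrained variational inequality problem VIP$(l,u,F)$ asks for $x\in[l,u]$ with

$$F(x)^T(y-x)\ge0\quad\text{for all } y\in[l,u].\tag{1.1}$$

We assume that

$$\|M\|\le1,\qquad x^TMx\ge\|x\|^2/\kappa\quad\text{for all }x,\tag{1.2}$$

and call $\kappa$ the condition number. The solution $x^*$ is then unique. We ask only for a point $x$ with

$$\|x-x^*\|\le\|x^*\|/10.\tag{1.3}$$

If $M$ is symmetric, (1.1) is a convex quadratic program with bounds.

The extragradient method reaches (1.3) in $O(\kappa)$ steps. For symmetric $M$ the accelerated projected gradient method needs $O(\sqrt\kappa\log2\kappa)$ steps. Neither solves a linear system. Without bounds, on the other hand, a single linear system gives $x^*$ for every $\kappa$.

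Newton-type methods try to keep this advantage in the presence of bounds. Sun and Womersley [21] introduced a differentiable merit function for VIP$(l,u,F)$ and a damped Gauss–Newton method with one linear system per iteration. They proved global and superlinear convergence for uniform P-functions, and they solved several examples with thousands of variables in at most twelve iterations. Their theory does not bound the number of iterations before the superlinear phase begins. Interior point methods have such bounds, but these contain a power of $n$ [14, 16]. Can any method of this kind beat the projection methods in its dependence on $\kappa$, without paying a power of the dimension?

The known lower bounds in terms of $\kappa$ restrict access to the data, for example to matrix–vector products [7, 20] or to local derivatives of a nonquadratic function [1, 17]. They say nothing about an algorithm that reads or factorizes $M$. Complexity theory does address such algorithms. Linear programming is P-hard [8], also in approximate forms [19, 13], whereas linear systems can be solved in polylogarithmic parallel time [4]. The work closest to ours is that of Kalai, Raz, and Regev [13], who used algebraic encodings of computations to prove hardness for a fixed polytope; see also the games of Feige and Kilian [10]. These reductions do not tie the condition number to the depth of the computation, so they do not identify an exponent of $\kappa$.

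We construct a reduction that does. A circuit of size $S$ and depth $d$ becomes a problem with $\kappa=O(d\log^5S)$ in quasi-polynomial dimension (Theorem 5.1). This dependence on $d$ matches the extragradient method. It leads to the following statement, in which polylog $S$ means a fixed power of $\log S$.

> **(C)** For every $\varepsilon>0$, each Boolean circuit of size $S$ and depth $d$ is equivalent to a circuit of size $2^{\operatorname{polylog}S}$ and depth $d^\varepsilon\operatorname{polylog}S$.

Theorem 6.1 shows that the exponents $1$ and $1/2$ are optimal among parallel algorithms of quasi-polynomial size if and only if (C) is false. Statement (C) says that no polynomial amount of computation is inherently sequential. A uniform version of it would place all of P in space $n^\varepsilon$, whereas the best general simulation of time $T$ known to us uses space $\sqrt{T\log T}$ [22]. Our lower bound is conditional on the failure of (C). By the equivalence, this condition cannot be weakened.

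The difficulty is that the usual encoding of a gate by linear inequalities can double an error, which produces condition numbers exponential in $d$. We need gates that lose almost nothing while the norm of $M$ stays bounded. The following elementary inequality tells us what may be neglected.

PROPOSITION 1.1. *Suppose that $x^TMx\ge\mu\|x\|^2$ for all $x$ and that $x^*$ solves VIP$(0,\infty,F)$. Then*

$$x^TF(x)\ge\mu\|x-x^*\|^2+(x^*)^TF(x)\quad\text{for all }x\ge0.\tag{1.4}$$

*Proof.* Expand $(x-x^*)^T(F(x)-F(x^*))\ge\mu\|x-x^*\|^2$ and use $(x^*)^TF(x^*)=0$ and $x^TF(x^*)\ge0$. □

Thus a sparse vector $x\ge0$ is close to $x^*$ if $F(x)\ge0$ and $F(x)$ is small on the support of $x$. The other components of $F(x)$ may be large.

Several ingredients come from elsewhere. Encoding each level of a circuit by a multilinear polynomial, and treating its variables one at a time, is the method of interactive proofs [15, 11]. Our evaluations at noncommuting matrices are algebraic branching programs in the sense of [18]. The rank-one perturbations in section 3 are the edges of the short code graph [2]. The chain in section 5 is modeled on the tridiagonal examples in [17]. Completeness results that preserve exponents of parallel time were proposed by Condon [6].

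Section 2 fixes the computational model. Section 3 constructs three elementary operations, and section 4 builds an arbitrary circuit from them. In section 5 we assemble the variational inequality, and in section 6 we derive the complexity results. Section 7 contains some final remarks.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\Pi$ is the projection onto $[l,u]$, and $\mathbf 1$ is a vector of ones. Logarithms are to base 2. The field with two elements is $\mathbb F_2$. For matrices over it, $\langle Y,Z\rangle=\sum_{i,j}Y_{ij}Z_{ij}$, and $e$ denotes the first unit vector of $\mathbb F_2^k$.

## 2. Some preliminaries.

Circuits have gates with at most two inputs. Size counts gates and inputs, and we always take $S\ge4$. Sums, products, and comparisons of integers have circuits of polynomial size and logarithmic depth. Division, square roots to a prescribed precision, and rational linear systems have circuits of polynomial size and polylogarithmic depth [4, 12].

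DEFINITION 2.1. *For integers $1\le\kappa\le L$ with $L\ge4$, let $\mathcal V(L,\kappa)$ be the set of problems (1.1)–(1.2) with $n\le L$ whose finite data are $L$-bit integers divided by a common $L$-bit denominator. Let $\mathcal V_s(L,\kappa)$ be the subset with $M=M^T$. A* solver with exponent $\gamma\ge0$ *for $\mathcal V$, or for $\mathcal V_s$, is a family of circuits, one for each pair $(L,\kappa)$, of size $2^{\operatorname{polylog}L}$ and depth at most $\kappa^\gamma\operatorname{polylog}L$, which map the data to a rational vector satisfying (1.3). It is* uniform *if these circuits can be printed using work space $\operatorname{polylog}L$.*

PROPOSITION 2.2. *The class $\mathcal V$ has a solver with exponent $1$, and $\mathcal V_s$ has a solver with exponent $1/2$.*

*Proof.* Start at $x^0=\Pi(0)$, so that $\|x^0-x^*\|\le\|x^*\|$. For the extragradient step $y=\Pi(x-F(x)/2)$, $x^+=\Pi(x-F(y)/2)$, the two projection inequalities give

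$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-y\|^2-F(y)^T(y-x^*).$$

Since $F(y)^T(y-x^*)\ge\|y-x^*\|^2/\kappa$, the right side is at most $(1-1/(3\kappa))\|x-x^*\|^2$. Hence $O(\kappa)$ steps suffice.

Let $M$ be symmetric. One projected gradient step makes the objective gap at most $\|x^*\|^2/2$ and does not increase the distance to $x^*$. The accelerated method with parameter $\lceil\sqrt\kappa\rceil^2$ then reduces the gap at the rate $1-1/\lceil\sqrt\kappa\rceil$ [3, Theorem 10.42], so $O(\sqrt\kappa\log2\kappa)$ steps suffice.

In exact arithmetic a common denominator gains $O(L)$ bits per step. Each step therefore has polynomial size and depth $O(\log L)$. □

## 3. Three elementary moves.

A *layer* consists of a set $P$ of *positions*, whose cardinality is a power of 4, and a set $\Sigma=\{0,1\}^c$ of *symbols*. A *state* on this layer is a function $\sigma:P\to\Sigma$. Put $\alpha=|P|^{-1/2}$. The *vector* $\theta\in\mathbb R^{P\times\Sigma}$ of the state has the entry $\alpha$ at each pair $(p,\sigma(p))$ and zeros elsewhere. Thus

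$$\|\theta\|=1,\qquad\alpha\mathbf 1^T\theta=1.\tag{3.1}$$

Primes will refer to a second state on a second layer.

DEFINITION 3.1. *A real matrix $A$ is a* $\delta$-link *from $\sigma$ to $\sigma'$ if $\|A\|\le8$ and*

$$A\theta=\theta'+w',\qquad A^T\theta'=\theta-w,\qquad w'\le\delta\alpha'\mathbf 1,\qquad w\le\delta\alpha\mathbf 1,\tag{3.2}$$

*where $w$ vanishes on the support of $\theta$ and $w'$ vanishes on the support of $\theta'$.*

No lower bounds are imposed on $w$ and $w'$. We use three kinds of *moves* from $\sigma$ to $\sigma'$.

*Draw.* Here $P'=P\times Q$, with $|Q|$ a power of 4, and $\sigma'(p,h)=\sigma(p)$.

*Rewrite.* Here $P'=P$ and $\sigma'(p)=\varphi(p,\sigma(p))$, where each map $\varphi(p,\cdot)$ is at most two-to-one.

*Unfold.* Let $k\ge2$ be even and $1\le v\le k+2$. Here $P=P'\times\mathbb F_2^k$, and the move applies when the two states have the form

$$\sigma(p,h)=\big(\zeta(p),\,X(p)+x(p)h^T\big),\qquad\sigma'(p)=\big(\zeta(p),\,X(p),\,x(p)\big).\tag{3.3}$$

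In (3.3), $X(p)\in\mathbb F_2^{v\times k}$, $x(p)\in\mathbb F_2^v$, and $\zeta(p)$ is any further part of the symbol.

Unfolding is the only move that combines information held at different positions. Its obvious matrix, the normalized incidence matrix of the relation $Z=X+xh^T$, has exponentially large norm. We remove the Fourier modes responsible for this.

Let $\mathcal R$ be the set of matrices of full rank in $\mathbb F_2^{v\times k}$, and put

$$\varrho=\frac{|\mathcal R|}{2^{vk}}\ge\prod_{i\ge1}(1-2^{-i})>\frac14,\qquad g(Z)=\frac1{|\mathcal R|}\sum_{Y\in\mathcal R}(-1)^{\langle Y,Z\rangle}.$$

LEMMA 3.2. *We have $g(0)=1$, and $|g(Z)|\le1/(2^k-1)$ for $Z\ne0$.*

*Proof.* We prove the bound $1/(2^{\max\{v,k\}}-1)$. By transposition we may assume that $v\ge k$. Let $z\ne0$ be a column of $Z$. Take $Y$ uniformly from $\mathcal R$ and condition on its other columns. They span a uniformly distributed subspace $W$ of dimension $k-1$, and the remaining column $y$ is uniform on $\mathbb F_2^v\setminus W$.

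The conditional mean of $(-1)^{z^Ty}$ is $-|W|/(2^v-|W|)$ if $z\perp W$, and is zero otherwise. The probability that $z\perp W$ is $(2^v/|W|-1)/(2^v-1)$. The product of these two numbers has absolute value $1/(2^v-1)$. □

LEMMA 3.3. *Each move has a rational matrix which does not depend on the state and is a $\delta$-link whenever the move applies. One may take $\delta=0$ for drawing and rewriting, and $\delta=2^{2-k}$ for unfolding.*

*Proof.* For drawing, map the unit vector at $(p,\xi)$ to $|Q|^{-1/2}$ times the sum of the unit vectors at $((p,h),\xi)$, $h\in Q$. This is an isometry with $A\theta=\theta'$. Hence $A^T\theta'=\theta$.

For rewriting, map the unit vector at $(p,\xi)$ to the unit vector at $(p,\varphi(p,\xi))$. Then $\|A\|\le\sqrt2$ and $A\theta=\theta'$. The vector $A^T\theta'$ is nonnegative and agrees with $\theta$ on the support of $\theta$, so $w\le0$.

For unfolding, let $A$ be block diagonal, with one block for each pair $(p,\zeta)$. Every block has the entries

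$$A_{(X,x),(h,Z)}=2^{-k/2}g(X+xh^T+Z).\tag{3.4}$$

Note that $\alpha=2^{-k/2}\alpha'$. Both $\theta$ and $\theta'$ vanish in the blocks with $\zeta\ne\zeta(p)$. In the block $(p,\zeta(p))$,

$$(A^T\theta')_{(h,Z)}=\alpha\,g\big(X(p)+x(p)h^T+Z\big),$$

$$(A\theta)_{(X,x)}=\alpha'\,2^{-k}\sum_hg\big(X+X(p)+(x+x(p))h^T\big).$$

The first expression equals $\alpha$ on the support of $\theta$. Elsewhere its absolute value is at most $\alpha/(2^k-1)$. The second equals $\alpha'$ at $(X(p),x(p))$. At any other pair the argument of $g$ vanishes for at most one $h$, so its absolute value is at most $\alpha'(2^{-k}+1/(2^k-1))$. This proves (3.2).

To bound the norm, use the two orthonormal bases

$$a_{Y,\eta}(X,x)=2^{-(vk+v)/2}(-1)^{\langle Y,X\rangle+\eta^Tx},\qquad b_{Y,h}(h',Z)=2^{-vk/2}[h'=h](-1)^{\langle Y,Z\rangle},$$

where $[h'=h]$ is an indicator. Since $\langle Y,xh^T\rangle=x^TYh$, the block (3.4) equals

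$$\varrho^{-1}2^{(v-k)/2}\sum_{Y\in\mathcal R}\ \sum_h a_{Y,Yh}\,b_{Y,h}^T.$$

For $Y\in\mathcal R$, every nonempty fiber of $h\mapsto Yh$ has $2^{\max\{k-v,0\}}$ elements. Therefore

$$\|A\|=\varrho^{-1}2^{\max\{v-k,0\}/2}\le8.\qquad\square$$

An arbitrary transformation $\sigma'(p)=\varphi(p,\sigma(p))$ of $c$-bit symbols takes $c+1$ rewriting moves: append the new symbol, and then erase the old one bit by bit. We call this a *local map*.

## 4. Encoding a circuit.

In this section all algebra is over $\mathbb F_2$. Fix a positive multiple $r$ of 4. Every unfolding will have $k\ge r$, so every move will be a $2^{2-r}$-link.

For a list $H=(H_1,\dots,H_m)$ of $k\times k$ matrices and $a\in\{0,1\}^m$, write

$$H^a=H_1^{a_1}H_2^{a_2}\cdots H_m^{a_m}e,$$

where a zeroth power is the identity. For functions $t:\{0,1\}^m\to\mathbb F_2$ and $f:\{0,1\}^m\to\mathbb F_2^v$, put

$$t[H]=\sum_at(a)H^a\in\mathbb F_2^k,\qquad f\{H\}=\sum_af(a)(H^a)^T\in\mathbb F_2^{v\times k}.$$

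For even $k$, let $E_k(t)$ be the state whose positions are all lists $H$ and whose symbol at $H$ is $t[H]$. We write $t^R$ for $t$ with its arguments in reverse order, and $(t\otimes t')(a,b)=t(a)t'(b)$.

The next lemma describes the basic operation, which we call a *sweep*.

LEMMA 4.1. *Let $k\ge r$ be even and $v\le k+2$. Let $P$ be a set of positions, and let matrices $G_i(p,b)\in\mathbb F_2^{v\times v}$ be given for $p\in P$, $1\le i\le m$, and $b\in\{0,1\}$. There is a sequence of $O(mk^2)$ moves which, for every family of functions $f_p:\{0,1\}^m\to\mathbb F_2^v$, takes the state $(p,H)\mapsto f_p\{H\}$ to the state*

$$p\mapsto\sum_aG_m(p,a_m)\cdots G_1(p,a_1)f_p(a).\tag{4.1}$$

*Proof.* Put $H'=(H_2,\dots,H_m)$ and $X_b=f_p(b,\cdot)\{H'\}$. Let $x_j$ and $h_j$ be the columns of $X_1$ and $H_1$, respectively. Then

$$f_p\{H\}=X_0+X_1H_1^T=X_0+\sum_{j=1}^kx_jh_j^T.$$

Neither $X_0$ nor $X_1$ depends on $H_1$. We may therefore unfold $h_k,h_{k-1},\dots,h_1$ in turn, keeping the columns $x_j$ already recovered in the part $\zeta$ of (3.3). After $k$ moves the position is $(p,H')$ and the symbol is $(X_0,X_1)$.

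A local map, taking $O(k^2)$ moves, replaces this symbol by

$$G_1(p,0)X_0+G_1(p,1)X_1=f'_p\{H'\},\qquad f'_p(\cdot)=\sum_bG_1(p,b)f_p(b,\cdot).$$

Repeat this $m$ times. The final symbol is the vector (4.1) multiplied by $e^T$. A last local map extracts its first column. □

To apply a sweep to $E_k(t)$, first draw any new positions $p$. Then choose a *starting vector* $z\in\mathbb F_2^v$ and apply the local map $t[H]\mapsto z\,t[H]^T$. This produces $f\{H\}$ with $f(a)=t(a)z$.

LEMMA 4.2. *Let $t$ have $m$ arguments. Each of the following transformations is carried out by $O(mr^3)$ moves that do not depend on $t$.*

(i) *$E_r(t)\to E_r(t^R)$ and $E_r(t)\to E_{2r}(t)$.*

(ii) *$E_r(t)\to E_r(t\otimes t^R)$.*

(iii) *$E_r(t)\to E_r(W\otimes t)$, for a fixed function $W$ with $m'$ arguments.*

(iv) *$E_r(t)\to E_r(t')$, where $m\ge3$ and $t'$ is obtained by setting two specified arguments of $t$ equal and summing over their common value.*

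*All intermediate symbols have $O(r^2)$ bits. All positions have $O(mr^2)$ bits, or $O((m+m')r^2)$ bits in* (iii).

*Proof.* (i) Start from $E_k(t)$ and let $v\in\{k,k+2\}$. Draw $v\times v$ matrices $K_1,\dots,K_m$, and sweep with the starting vector $e$ and $G_i(b)=K_i^b$. The resulting symbol is

$$\sum_at(a)K_m^{a_m}\cdots K_1^{a_1}e=t^R[K_m,\dots,K_1].$$

Thus we obtain $E_v(t^R)$. The choice $v=k=r$ gives the first transformation. Using $v=k+2$ a total of $r/2$ times gives the second, because $r/2$ is even.

(ii) Pass to $E_{2r}(t)$. Draw two lists $K,K'$ of $r\times r$ matrices. Sweep with $v=2r$, the starting vector $(e,e)$, and $G_i(b)=\operatorname{diag}(K_i^b,(K_i')^b)$. After renumbering both lists in reverse order, the symbol is

$$(z,z')=(t^R[K],\,t^R[K']).$$

A local map replaces it by $z(z')^T$, which equals $f_K\{K'\}$ for $f_K(b)=t^R(b)z$. Draw a third list $J$ of $r\times r$ matrices. Apply Lemma 4.1 with $p=(K,J)$, $H=K'$, $v=r$, and $G_i(b)=J_i^b$. The symbol becomes

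$$\sum_bt^R(b)J_m^{b_m}\cdots J_1^{b_1}\,t^R[K]=(t\otimes t^R)[J_m,\dots,J_1,K_1,\dots,K_m].$$

(iii) Draw $r\times r$ matrices $J_1,\dots,J_{m'}$. Multiply the symbol on the left by $\sum_cW(c)J_1^{c_1}\cdots J_{m'}^{c_{m'}}$. This matrix depends only on the position, so the multiplication is a local map.

(iv) Let the specified arguments have indices $i<j$. Pass to $E_{2r}(t)$ and draw $r\times r$ matrices $K_s$ for $s\ne i,j$. Sweep on $\mathbb F_2^r\oplus\mathbb F_2^r$ with the starting vector $(e,0)$ and

$$\begin{aligned}
&G_s(b)=\operatorname{diag}(K_s^b,K_s^b)\quad(s\ne i,j),\\
&G_i(0)(z,z')=(z,z'),\qquad G_i(1)(z,z')=(z',z),\\
&G_j(0)(z,z')=(z,0),\qquad\ G_j(1)(z,z')=(z',0).
\end{aligned}$$

Between steps $i$ and $j$, the half that carries the vector records $a_i$. At step $j$ the terms with $a_i\ne a_j$ vanish. The first half of the final symbol is therefore the symbol of $E_r((t')^R)$. Keep that half and reverse the arguments by (i). □

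PROPOSITION 4.3. *Let $C$ be a circuit with one output, size $S$, and depth at most $d\ge1$. Put $D=\lceil\log(S+1)\rceil$. There is a sequence of $O(dD^2r^3)$ moves, independent of the input $\xi$, which takes $E_r(t_\xi)$ to the state with a single position and the one-bit symbol $C(\xi)$. Here $t_\xi:\{0,1\}^D\to\mathbb F_2$ lists the bits of $\xi$, one constant $1$, and zeros. Every layer satisfies $|P||\Sigma|\le2^{O(Dr^2)}$.*

*Proof.* Index the inputs, the gates, and the constant by elements of $\{0,1\}^D$. Consider the update that keeps the inputs and the constant, and recomputes all gates simultaneously from the current values. After $d$ updates, starting from $t_\xi$, the output gate holds $C(\xi)$.

Every gate is a polynomial of degree at most two over $\mathbb F_2$. Using the constant to make it homogeneous, we may write the update as

$$t^+(c)=\sum_{a,b}W(c,a,b)\,t(a)\,t(b),$$

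where $W$ depends only on $C$. Parts (ii) and (iii) of Lemma 4.2 take $E_r(t)$ to $E_r(W\otimes t\otimes t^R)$. This function has $5D$ arguments. Now apply part (iv) $2D$ times, pairing the arguments $a$ and $b$ of $W$ with the corresponding arguments of $t$ and $t^R$. We obtain $E_r(t^+)$. One update thus costs $O(D^2r^3)$ moves.

Let $o\in\{0,1\}^D$ be the index of the output gate. After $d$ updates, sweep with $v=1$, the starting vector $1$, and $G_i(b)=[b=o_i]$. This leaves a single position with the symbol $t(o)=C(\xi)$. □

## 5. The variational inequality.

We now join the links in a chain. Each link enters the matrix together with its negative transpose, so monotonicity holds automatically.

THEOREM 5.1. *Let $C$ be a circuit with one output, size $S$, and depth at most $d$, where $1\le d\le S$. There are integers*

$$n=2^{O(\log^3S)},\qquad\kappa=O(d\log^5S),$$

*a matrix $M$ satisfying (1.2), a vector $c\in\{0,\pm1\}^n$, and a map $\xi\mapsto q(\xi)$ with the following properties.*

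(i) *Let $x^*$ solve VIP$(0,\infty,F)$ for $F(x)=Mx+q(\xi)$, and let $\|x-x^*\|\le\|x^*\|/5$. Then $c^Tx>0$ if $C(\xi)=1$, and $c^Tx<0$ if $C(\xi)=0$.*

(ii) *The data are rational, with numerators and a common denominator of $\operatorname{polylog}S$ bits. The map $q$ has a circuit of size $2^{O(\log^3S)}$ and depth $O(\log S)$. This circuit, $M$, and $c$ can be printed from $(C,d)$ using work space $\operatorname{polylog}S$.*

*Proof.* Take the moves of Proposition 4.3. Append identity moves until their number $N_0$ is at least $5000$, and then append $N_0$ further identity moves. The total is $N=2N_0=O(dD^2r^3)$. Since $d\le S$, we can choose $r=\Theta(\log S)$ so that

$$\delta:=2^{2-r}\le\frac1{4N^2}.\tag{5.1}$$

Then $N=O(d\log^5S)$. The layers $0,\dots,N$ together have $n=2^{O(\log^3S)}$ coordinates.

Let $\theta_j$ be the vector of the state on layer $j$ for the input $\xi$, and let $\alpha_j$ be the value of its nonzero entries. Let $A_j$ be the link from layer $j-1$ to layer $j$. Put

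$$\rho=1-\frac1{2N},\qquad\mu=\frac1\rho-\rho\ge\frac1N.$$

For $x=(x_0,\dots,x_N)$ define

$$\begin{aligned}
\hat F_0(x)&=\mu x_0+A_1^Tx_1-\rho^{-1}\theta_0+2\delta\alpha_0\mathbf 1,\\
\hat F_j(x)&=\mu x_j-A_jx_{j-1}+A_{j+1}^Tx_{j+1}+2\delta\alpha_j\mathbf 1\qquad(0<j<N),\\
\hat F_N(x)&=(\mu+\rho)x_N-A_Nx_{N-1}+2\delta\alpha_N\mathbf 1.
\end{aligned}\tag{5.2}$$

The linear part of $\hat F$ is the sum of a diagonal matrix with entries in $[\mu,2]$ and a skew-symmetric matrix of norm at most $16$. Hence $F=\hat F/18$ satisfies (1.2) with $\kappa=18N$. The input $\xi$ enters only through $\theta_0$.

Let $\bar x_j=\rho^j\theta_j$. By (3.2) we may write

$$A_j\theta_{j-1}=\theta_j+w_j',\qquad A_{j+1}^T\theta_{j+1}=\theta_j-w_j,$$

and we put $w_0'=0$ and $w_N=0$. Since $\mu\rho^j-\rho^{j-1}+\rho^{j+1}=0$, all three lines of (5.2) give

$$\hat F_j(\bar x)=2\delta\alpha_j\mathbf 1-\rho^{j-1}w_j'-\rho^{j+1}w_j\ge0.$$

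The vectors $w_j$ and $w_j'$ vanish on the support of $\theta_j$. By (3.1),

$$\bar x^T\hat F(\bar x)=2\delta\sum_{j=0}^N\rho^j\le4\delta N.$$

Proposition 1.1 and (5.1) now yield

$$\|\bar x-x^*\|^2\le4\delta N/\mu\le1.\tag{5.3}$$

Each layer $j>N_0$ has two coordinates, one for each value of the output bit. On these layers let $c$ equal $+1$ at the symbol $1$ and $-1$ at the symbol $0$. Let $c$ vanish elsewhere. Then $\|c\|=\sqrt N$. Since $\rho^N\ge1/2$, the number $c^T\bar x$ has the sign required in (i), and $|c^T\bar x|\ge N/4$.

As $N\ge10^4$, (5.3) gives $\|x^*\|\le\sqrt{N+1}+1\le1.02\sqrt N$. For $x$ as in (i), it follows that

$$\|x-\bar x\|\le0.204\sqrt N+1<\sqrt N/4.$$

Thus $c^Tx$ and $c^T\bar x$ have the same sign, which proves (i).

For (ii), the denominators that occur are products of $18$, $2N$, $2N-1$, powers of 2 with $O(\log^3S)$ bits, and the numbers $|\mathcal R|$ for $O(r^2)$ pairs $(v,k)$. Each entry of a link can be computed in polylogarithmic space: it requires only operations on indices of polylogarithmic length, and sums over $\mathcal R$ or over the arguments of $W$. Finally, an entry of $\theta_0$ is determined by whether $t_\xi[H]$ equals a given vector. This is a conjunction of $r$ parity conditions on $\xi$, which has depth $O(\log S)$. □

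The next result transfers the construction to symmetric matrices, at the cost of squaring the condition number.

PROPOSITION 5.2. *Let $M$ satisfy (1.2), let $x^*$ solve VIP$(0,\infty,F)$, and put $\eta=1/(200\kappa)$. Consider the problem*

$$\min\ \phi(x,s):=\tfrac12\|Mx-s\|^2+\eta\,x^T(Mx+q)\quad\text{subject to}\quad x\ge0,\ \ s\ge-q.\tag{5.4}$$

*The Hessian of $\phi/3$ satisfies (1.2) with $900\kappa^2$ in place of $\kappa$. If $(x,s)$ solves (5.4) to relative accuracy $1/10$, then $\|x-x^*\|\le\|x^*\|/5$.*

*Proof.* The quadratic form of the Hessian of $\phi$ is $\|Mx-s\|^2+2\eta x^TMx$. It is at most $3\|(x,s)\|^2$. It is at least $\|(x,s)\|^2/(300\kappa^2)$, because

$$\|(x,s)\|^2\le3\|x\|^2+2\|Mx-s\|^2.$$

Let $(x^\circ,s^\circ)$ be the minimizer and put $y=Mx^\circ-s^\circ$. The point $(x^*,Mx^*)$ is feasible and has value zero. Moreover, $F(x^\circ)\ge y$ and $x^*\ge0$. Hence (1.4) gives

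$$0\ge\phi(x^\circ,s^\circ)\ge\tfrac12\|y\|^2+\eta(x^*)^Ty+\frac\eta\kappa\|x^\circ-x^*\|^2\ge-\frac{\eta^2}2\|x^*\|^2+\frac\eta\kappa\|x^\circ-x^*\|^2.$$

Thus $\|x^\circ-x^*\|\le\|x^*\|/20$.

The vector $s^\circ$ is the projection of $Mx^\circ$ onto $\{s:s\ge-q\}$, and this set contains $Mx^*$. So $\|s^\circ-Mx^*\|\le\|x^*\|/20$ as well, and $\|(x^\circ,s^\circ)\|\le1.5\|x^*\|$. Relative accuracy $1/10$ therefore gives $\|x-x^*\|\le(0.15+0.05)\|x^*\|$. □

## 6. Complexity analysis.

We can now prove the main result.

THEOREM 6.1. *The following statements are equivalent.*

(i) *The class $\mathcal V$ has a solver with some exponent $\gamma<1$.*

(ii) *The class $\mathcal V_s$ has a solver with some exponent $\gamma<1/2$.*

(iii) *Statement* (C) *holds.*

(iv) *For every $\varepsilon>0$, the class $\mathcal V$ has a solver with exponent $\varepsilon$.*

*Proof.* Assume (i), and let $C$ have size $S$ and depth $d$. We may treat its outputs separately. The problems of Theorem 5.1 lie in $\mathcal V(L,\kappa)$ with $L=2^{O(\log^3S)}$ and $\kappa=O(d\log^5S)$. Form a circuit that computes $q(\xi)$, applies the solver with $M$ as constant input, and returns the sign of $c^Tx$. It is equivalent to $C$. For some constant $b\ge1$ its size and depth satisfy

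$$\log S'\le(\log S)^b,\qquad d'\le d^{\gamma}(\log S)^b.\tag{6.1}$$

Apply the same construction to the new circuit. After $j$ applications, for any fixed $j$, the size is $2^{\operatorname{polylog}S}$ and the depth is at most $d^{\gamma^j}\operatorname{polylog}S$. Since $\gamma<1$, this proves (iii).

Under (ii), apply the solver to problem (5.4) instead. Its Hessian is constant, and its linear term and bounds are computed from $q(\xi)$. Proposition 5.2 gives (6.1) with $2\gamma<1$ in place of $\gamma$, and (iii) follows as before.

Applying (C) to the extragradient circuits of Proposition 2.2 shows that (iii) implies (iv). Finally, (iv) implies both (i) and (ii). □

So there are only two possibilities. Either the best exponents for $\mathcal V$ and $\mathcal V_s$ are exactly $1$ and $1/2$, or both are arbitrarily close to zero.

COROLLARY 6.2. *If* (i) *or* (ii) *of Theorem 6.1 holds with a uniform solver, then $\mathrm P\subseteq\mathrm{DSPACE}(n^\varepsilon)$ for every $\varepsilon>0$.*

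*Proof.* A language in P has circuits of polynomial size that can be printed in logarithmic space. By Theorem 5.1(ii) and uniformity, the transformation (6.1) can be carried out in polylogarithmic space. The same holds for any fixed number of repetitions. We obtain circuits of depth $O(n^\varepsilon)$ that can be printed in polylogarithmic space. A depth-first traversal evaluates them in space $O(n^\varepsilon)$ [5]. □

We return to Newton-type methods. Call a method *parallelizable* if its initialization and each of its iterations are computed by circuits of size $2^{\operatorname{polylog}L}$ and depth $\operatorname{polylog}L$. An iteration may read all of $M$, form and invert arbitrary matrices, and test quasi-polynomially many stepsizes.

In particular, the damped Gauss–Newton method of [21] is parallelizable when its working precision and its number of trial stepsizes are polynomial in $L$. The same is true of the usual semismooth, smoothing, and interior point Newton methods.

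The merit function of [21] is

$$f(x)=\frac12\sum_{i=1}^n\big[\psi(x_i-l_i,F_i(x))+\psi(u_i-x_i,-F_i(x))\big],$$

where $\psi(a,b)=[a+b-\sqrt{a^2+b^2}]_+^2+[-a]_+^2$ and $\psi(+\infty,b)=[b]_+^2$.

COROLLARY 6.3. *Suppose that* (C) *is false, and let $\gamma<1$. No parallelizable method stops on every problem in $\mathcal V(L,\kappa)$, for all $L$ and $\kappa$, within $\kappa^\gamma\operatorname{polylog}L$ iterations at a point that satisfies (1.3) or*

$$f(x)\le10^{-6}\kappa^{-2}f(0).\tag{6.2}$$

*The same holds for $\mathcal V_s$ with $\gamma<1/2$.*

*Proof.* We first show that (6.2) implies (1.3). Put $R(x)=x-\Pi(x-F(x))$. By [21, Lemma 3.1],

$$\gamma_1\|R(x)\|^2\le2f(x)\le\gamma_2\|R(x)\|^2,\qquad\gamma_1=\frac1{6+4\sqrt2},\quad\gamma_2=12+8\sqrt2.$$

The error bound for strongly monotone problems [9, Theorem 2.3.3] gives $\|x-x^*\|\le2\kappa\|R(x)\|$. Also $\|R(0)\|=\|R(0)-R(x^*)\|\le3\|x^*\|$. Hence (6.2) implies

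$$\|x-x^*\|^2\le36\cdot10^{-6}(\gamma_2/\gamma_1)\|x^*\|^2\le10^{-2}\|x^*\|^2.$$

A method of the stated kind, with its iterations written out as one circuit, would therefore be a solver with exponent $\max\{\gamma,0\}$. This contradicts Theorem 6.1. □

## 7. Final remarks.

Without bounds, an affine strongly monotone problem can be solved in polylogarithmic parallel time, whatever its condition number. With bounds, it can carry out an arbitrary computation of depth $\kappa/\operatorname{polylog}L$ and size $2^{c(\log L)^{1/3}}$, for a small constant $c>0$. Unless (C) holds, a different merit function, Newton matrix, or linesearch cannot improve the worst-case exponent of $\kappa$ within the class of parallelizable methods.

Two extensions follow from the proofs. The matrix in Theorem 5.1 does not depend on the input, so the implications from (i) and (ii) to (C) remain valid when the solver may be designed for each matrix separately. Thus unlimited preprocessing of $M$ does not help. Also, (5.3) gives $x_i^*\le2$, so Theorem 5.1 holds on the compact box $[0,3]^n$.

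The results have definite limits. The lower bound is conditional, and removing the condition would prove in particular that P is not contained in NC. The hard problems have quasi-polynomial dimension, so they do not contradict bounds containing a power of $n$, such as those for interior point methods. They concern the global phase of an algorithm in finite precision, and are consistent with local superlinear convergence and with good behavior on special structures. We do not know whether the dimension in Theorem 5.1 can be made polynomial in $S$.
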